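# Sensitivity of Approximate Frequent Itemsets With and Without Noise: Analysis and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate frequent itemset (AFI) is supported by a set of transactions on which every row has at most a fraction $\epsilon_r$ of zeros and every column at most a fraction $\epsilon_c$. The model was designed to tolerate errors. We ask whether its support does. How far can the support of a $k$-itemset move when one transaction changes? For exact itemsets the answer is 1.

For fixed $\epsilon_r>0$ and rational $\epsilon_c\in(0,1)$, we show that the answer is $k^{(\rho/2+o(1))k}$, where $\rho=\min\{1,\epsilon_r/\epsilon_c\}$. One bit can take a support of this size to zero. We then show that random noise removes the instability. Let each entry of an arbitrary $n\times m$ database be flipped independently with a fixed probability $p\in(0,1/2)$. With high probability, changing any $r$ transactions then moves the support of every $k$-itemset by $O(r\sqrt{k\log(nm)}+k\log(nm))$. For a fixed itemset and $n\ge k^3\ln(k+1)$, the expected largest change above a fixed relative support threshold is $O(r\sqrt k)$. When $p<\min\{\epsilon_r,\epsilon_c,1-\epsilon_c\}$, the latter bound is optimal, and both terms of the former are needed up to logarithmic factors.

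Computing AFI support is NP-hard. For noisy databases we give a randomized polynomial-time algorithm that violates neither threshold and, with high probability, has additive error $O(k\log(nm))$ on all itemsets at once.

## 1 Introduction

A transaction database is a binary matrix whose rows are transactions and whose columns are items. The support of an itemset is classically the number of rows that contain all of its items [1]. Liu, Paulsen, Sun, Wang, Nobel and Prins [10] observed that noise breaks long itemsets into small fragments. They proposed the AFI model, which allows a bounded fraction of zeros in each row and in each column of the supporting sub-matrix.

The column condition changes the nature of support. Exact support is a count to which each transaction contributes 0 or 1. Under the column condition, transactions cover for one another's zeros, so losing one may force others out. This paper determines how far that effect can go, first in arbitrary databases and then under the noise model of [10].

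### 1.1 Collapse of Support by One Bit

Consider the following database with $\epsilon_r=\epsilon_c=1/3$.

| | a | b | c | d | e | f |
|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 1 | 1 | 1 | 1 |
| 2 | 1 | 0 | 0 | 1 | 1 | 1 |
| 3 | 0 | 1 | 0 | 1 | 1 | 1 |
| 4 | 1 | 1 | 1 | 0 | 0 | 1 |
| 5 | 1 | 1 | 1 | 1 | 0 | 0 |
| 6 | 1 | 1 | 1 | 0 | 1 | 0 |

The six transactions together support the itemset $abcdef$. Every row has two zeros, so on any supporting set $T$ every column must have exactly $|T|/3$ zeros. Columns $a,b,c$ force $T$ to contain all or none of rows 1–3, and columns $d,e,f$ do the same for rows 4–6. Hence the only nonempty supporting set is the whole database. If any 1 becomes a 0, its row is disqualified and the support falls from 6 to 0.

### 1.2 Support and Sensitivity

Let $D$ be an $n\times m$ binary matrix and $I$ a set of $k\ge1$ items. Throughout, $\epsilon_r\in(0,1]$ and $\epsilon=\epsilon_c\in(0,1)$. Define $z_t\in\{0,1\}^I$ by $z_{tj}=1-D(t,j)$, so that $z_t$ marks the zeros of transaction $t$. Call $t$ *admissible* if $z_t$ belongs to

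$$\mathcal A=\Big\{z\in\{0,1\}^I:\sum_j z_j\le\epsilon_r k\Big\}.$$

**Definition 1.1.** The *support* $\sigma_D(I)$ is the largest size of a set $T$ of admissible transactions such that $\sum_{t\in T}z_{tj}\le\epsilon|T|$ for every $j\in I$.

Thus $I$ is an AFI in the sense of [10], with minimum relative support $\mu$, exactly when $\sigma_D(I)\ge\mu n$.

**Definition 1.2.** For an integer $r\ge1$, the *sensitivity* $S_r(D,I)$ is the maximum of $|\sigma_{D'}(I)-\sigma_D(I)|$ over all $D'$ that differ from $D$ in at most $r$ rows. The *sensitivity above $\mu$*, written $S_r^\mu(D,I)$, is defined in the same way with $\max\{\sigma,\mu n\}$ in place of $\sigma$.

The second quantity ignores changes below the minimum support, and $S^\mu_r\le S_r$.

The noise model used in [10] is

$$\mathbf Y=\mathbf X\oplus\mathbf Z.\tag{1.1}$$

Here $\mathbf X$ is an arbitrary $n\times m$ binary matrix, and the entries of $\mathbf Z$ are independent Bernoulli$(p)$ variables with $0<p<1/2$. We write $L=\ln(3nm)$. In $S_r(\mathbf Y,I)$, the changed rows may be chosen after the noise has been seen.

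### 1.3 Challenges and Contributions

AFI support is the value of an integer program with $k$ constraints. General sensitivity theorems [6, 9] give bounds of the form $k^{O(k)}$ for such programs. The AFI program is very special, since it is homogeneous and all its constraints share one threshold. We show that its sensitivity is superexponential nonetheless, and for rational $\epsilon_c$ we find the constant in the exponent (Theorem 1).

Our main results concern model (1.1). For every $\mathbf X$, and for fixed noise level and thresholds, the sensitivity to one transaction falls to $O(kL)$ for all itemsets at once, with high probability (Theorem 2). For a fixed itemset in a database with $n\ge k^3\ln(k+1)$, the sensitivity above a fixed $\mu$ has expectation $O(\sqrt k)$ (Theorem 3). Theorem 4 gives lower bounds when $p<\min\{\epsilon_r,\epsilon_c,1-\epsilon_c\}$.

The difficulty is that nothing separates the data from the thresholds. The matrix $\mathbf X$ may be chosen so that, after noise, the column constraints are tight. We show that noise always creates another, fractional, supporting set with slack in every column. This also gives an algorithm with provable guarantees for identifying AFIs in noisy data (Theorem 5), a step that is treated heuristically in [10].

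### 1.4 Outline

Section 2 reviews earlier work. Section 3 states the sensitivity bounds and explains the ideas behind them. Section 4 gives the algorithm, and Section 5 concludes. Proofs for Section 3 are in the appendix.

## 2 Background and Related Work

Yang, Fayyad and Bradley [19] introduced error-tolerant itemsets. Their strong version constrains only rows, so its support has sensitivity 1. Liu et al. [10] added the column condition. They analyzed recovery of a planted block under (1.1), a problem developed further by Sun and Nobel [17]. Poernomo and Gopalkrishnan [12] studied efficient mining under proportional fault tolerance. Liu and Poon [11] address the NP-hardness of computing the support with heuristics for an approximate version and speedups for the exact one. We know of no earlier study of the sensitivity of AFI support.

For general integer programs, sensitivity and proximity bounds are due to Cook et al. [6] and to Eisenbrand and Weismantel [9]. The upper bound in Theorem 1 uses the cone decomposition underlying [6], applied only to the nearly tight columns. Berndt, Jansen and Lassota [4] obtain exponential lower bounds by chaining equations. Alon and Vu [2] constructed ill-conditioned binary matrices and used them to build indecomposable regular hypergraphs of degree $k^{(1/2+o(1))k}$ on $k$ vertices. Our lower bound chains copies of their matrices so as to meet prescribed row and column densities.

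Theorems 2, 3 and 5 are smoothed analyses in the sense of Spielman and Teng [16]. Continuous perturbations are known to improve the conditioning of linear programs [7] and to help with integer programs that have pseudopolynomial algorithms [3, 14]. Dyer and Frieze [8] and Borst, Dadush and Mikulincer [5] bound integrality gaps of random integer programs by controlling a dual solution and then rounding, as we do. Their gaps are much smaller than ours, but they assume a random objective and centered or identically distributed constraint data. Here the objective is fixed, the underlying matrix is arbitrary, and the perturbation keeps the data binary.

We also use Vapnik–Chervonenkis symmetrization [18], randomized rounding [13], and the counting of pivotal bits familiar from the Margulis–Russo formula [15].

## 3 Sensitivity of Support

### 3.1 Arbitrary Databases

**Theorem 1.** *Fix $\epsilon_r\in(0,1]$ and a rational $\epsilon_c\in(0,1)$, and let $\rho=\min\{1,\epsilon_r/\epsilon_c\}$. As $k\to\infty$, the maximum of $S_1(D,I)$ over all databases, of any size, and all $k$-itemsets is*

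$$k^{(\rho/2+o(1))k}.$$

*Moreover, there is a database with $n=k^{(\rho/2+o(1))k}$ transactions in which flipping one bit takes the support of a $k$-itemset from $n$ to $0$.*

The factor $\rho$ appears because the row condition lets only about $\rho k$ columns be tight at the same time.

### 3.2 Noisy Databases

**Theorem 2.** *There is an absolute constant $C$ such that, for every $\mathbf X$ in model (1.1), the following holds with probability at least $1-(nm)^{-4}$. For every $k$, every $k$-itemset $I$ and every $r$,*

$$S_r(\mathbf Y,I)\le\frac{C}{\epsilon_c\,p}\left(r\sqrt{kL}+kL\right).$$

For a fixed itemset in a large database, the additive term and the logarithm disappear above the minimum support.

**Theorem 3.** *Fix $p$, $\epsilon_c$ and $\mu\in(0,1)$. There is a constant $C$ such that, for every $\mathbf X$, every $k$-itemset $I$ with $n\ge k^3\ln(k+1)$, and every $r$,*

$$E\,S_r^\mu(\mathbf Y,I)\le C\,r\sqrt k .$$

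**Theorem 4.** *Fix $\epsilon_r,\epsilon_c$, $\mu\in(0,1)$ and $0<p<\min\{\epsilon_r,\epsilon_c,1-\epsilon_c\}$. There is $c>0$ such that the following hold for large $k$.*

*(a) If $n\ge k^3$ and $1\le r\le n/\sqrt k$, then some $n\times k$ matrix $\mathbf X$ has $E\,S_r^\mu(\mathbf Y,I)\ge c\,r\sqrt k$, where $I$ is the set of all items.*

*(b) If $n=\lceil k\ln^2k\rceil$ and $m=k^4$, then for some $\mathbf X$, with probability $1-o(1)$, one bit flip in $\mathbf Y$ takes the support of some $k$-itemset from $0$ to at least $ck/\ln\ln k$.*

Thus Theorem 3 is optimal up to its constant, and both terms in Theorem 2 are needed up to logarithmic factors.

The power of $p$ in Theorem 2 cannot be improved either. Take $\mathbf X$ to be the $n\times k$ database constructed for Theorem 1, and let $p=1/(2nk)$. With probability at least $1/2$ we have $\mathbf Y=\mathbf X$, and then $S_1=n=p^{-1+o(1)}$, while $kL=p^{-o(1)}$.

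### 3.3 Fractional Support

The proofs use a relaxation. A *weighting* is a vector $w\in[0,1]^n$ that vanishes on inadmissible transactions. Its *size* and its *excess* in item $j$ are

$$|w|=\sum_t w_t,\qquad \mathrm{ex}_j(w)=\sum_t w_t(z_{tj}-\epsilon).$$

For $b\in\mathbb R^I$, let $\sigma^*(b)$ be the largest size of a weighting with $\mathrm{ex}_j(w)\le b_j$ for all $j$. Let $\sigma(b)$ be the same maximum over 0/1 weightings. A maximum over no weightings is taken to be 0.

The support is $\sigma=\sigma(0)$, and we call $\sigma^*=\sigma^*(0)$ the *fractional support*. Write $\mathbf 1$ for the all-ones vector, $e_j$ for a unit vector, and $F(x)=\sigma^*(x\mathbf 1)$.

Deleting a transaction from a set changes each excess by at most 1. So if $D'$ differs from $D$ in at most $r$ rows, deleting those rows from an optimal set shows that

$$\sigma(-r\mathbf 1)-r\le\sigma_{D'}(I)\le\sigma(r\mathbf 1)+r,\tag{3.1}$$

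where the outer terms are computed in $D$.

**Proposition 1.** *For every $\mathbf X$, with probability at least $1-(nm)^{-4}$, the following holds in $\mathbf Y$ for every itemset. Let $k$ be its length, let $s_0=10^6kL/(\epsilon p)$, let $s_0\le s_1\le n$, and put*

$$A=\frac{4000}{\epsilon p}\sqrt{k\ln\frac{9n}{\epsilon p s_1}}.$$

*(i) For all real $x$, $\ \big|\max\{F(x),s_1\}-\max\{F(0),s_1\}\big|\le A|x|$.*

*(ii) If $\sigma^*\ge s_1$, then $\sum_{j\in I}(\sigma^*(e_j)-\sigma^*)\le A$.*

The idea is as follows. If the support is unstable, duality gives a weighted average of the columns on which many transactions nearly meet the threshold and almost none beats it by much. Noise forbids this. Turning about a $1/\sqrt k$ fraction of a row's zeros into ones changes its distribution by a bounded factor, outside a rare event, and keeps the row admissible. So rows near the threshold come with a comparable number of rows that beat it by about $1/\sqrt k$.

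Proposition 1 and rounding give Theorem 2. Rounding costs about $k$ transactions, which is too much for Theorem 3. There we use the fact that if one extra unit of excess in a column would raise the support, then so would correcting any one of a linear number of zeros. The expected total effect of these corrections is a covariance, in which the rounding error is harmless.

## 4 Identification of AFIs in Noise

### 4.1 Rounding

Let $\beta=2\lceil\sqrt{k\ln(k+1)}\rceil$, and note that $\beta\le4\sqrt{kL}$.

**Lemma 4.1.** *In any database, $\sigma(x\mathbf 1)\ge F(x-\beta)$ for every integer $x$. If the program defining $F(x-\beta)$ is feasible, a set witnessing this inequality can be found in expected polynomial time.*

*Proof.* We may assume feasibility. Take an optimal vertex $w$. It has at most $k$ fractional coordinates. Put each transaction $t$ in $T$ independently with probability $w_t$.

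By Hoeffding's inequality, a given excess rises by more than $\beta/2$ with probability at most $(k+1)^{-2}$. The same bound holds for the size falling by more than $\beta/2$. With probability at least $1/2$ none of these $k+1$ events occurs, and we repeat until that happens.

Finally, add at most $\beta/2$ transactions of positive weight to reach $|T|\ge|w|$. Each excess has risen by at most $\beta$ in total. ∎

### 4.2 The Algorithm

**Algorithm 1**

Input: a database, an itemset $I$, and rational thresholds $\epsilon_r,\epsilon_c$.

1. Compute $\sigma^*$ by linear programming.
2. If the program defining $F(-\beta)$ is infeasible, set $T=\emptyset$. Otherwise obtain $T$ from Lemma 4.1 with $x=0$.
3. Return $T$ and $\sigma^*$.

On every input, $T$ satisfies both AFI conditions and $F(-\beta)\le|T|\le\sigma\le\sigma^*$. The output therefore settles whether $I$ is an AFI unless $|T|<\mu n\le\sigma^*$, in which case we call it *undecided*.

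**Theorem 5.** *There is an absolute constant $C$ such that, for every $\mathbf X$, Algorithm 1 applied to $\mathbf Y$ has the following properties.*

*(a) With probability at least $1-(nm)^{-4}$, we have $\sigma^*-|T|\le CkL/(\epsilon_c p)$ for all itemsets simultaneously.*

*(b) For each fixed $k$-itemset and $\mu\in(0,1]$, the output is undecided with probability at most $Ck\ln(2nk)/(\epsilon_c\mu\sqrt{pn})$.*

*Proof.* (a) If $s_0>n$ the bound is trivial. Otherwise apply Proposition 1(i) with $s_1=s_0$, for which $A\le4000\sqrt{kL}/(\epsilon p)$. It gives $F(0)-F(-\beta)\le s_0+A\beta$.

(b) Put $B=\beta+\ln n$, $\eta=16B/(\epsilon\mu n)$ and $\theta=\eta\sqrt{nk/(2p)}$. We bound the probability by $\theta+n^{-3}$, which suffices. We may assume $\eta<1$, since otherwise $\theta\ge1$.

Form $\mathbf Y'$ by turning each zero of $\mathbf Y$ in the columns of $I$ into a one, independently with probability $\eta$. An entry that is zero with probability $q\le1-p$ contributes $\chi^2$-divergence $\eta^2q/(1-q)\le\eta^2/p$. Relative entropy is additive and at most the $\chi^2$-divergence. By Pinsker's inequality, the laws of $\mathbf Y$ and $\mathbf Y'$ are within total variation distance $\theta$.

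Suppose $F_{\mathbf Y}(0)\ge\mu n$, and scale an optimal weighting $w$ to size $\mu n$. It is also a weighting for $\mathbf Y'$. If $\sum_t w_tz_{tj}\le\epsilon\mu n/2$, then its excess in item $j$ is already at most $-8B$. Otherwise, passing to $\mathbf Y'$ lowers this excess by a sum of independent $[0,1]$ variables with mean at least $8B$. By Chernoff's bound, that sum is below $B$ with probability at most $e^{-3B}$.

Since $ke^{-3B}\le n^{-3}$, we obtain

$$P\big(F_{\mathbf Y}(-\beta)\ge\mu n\big)\ge P\big(F_{\mathbf Y'}(-\beta)\ge\mu n\big)-\theta\ge P\big(F_{\mathbf Y}(0)\ge\mu n\big)-n^{-3}-\theta .$$

An undecided output requires $F_{\mathbf Y}(-\beta)<\mu n\le F_{\mathbf Y}(0)$, so the claim follows. ∎

## 5 Conclusion

The column condition of the AFI model can make a superexponential number of transactions depend on one bit. Independent noise at a fixed rate rules this out with high probability, whatever the underlying data. It also makes the linear relaxation accurate enough to identify AFIs with provable guarantees.

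We have not optimized constants or run experiments. We leave open the worst-case sensitivity for irrational $\epsilon_c$, the logarithmic factors in Theorem 2, and the smallest $n$ for which Theorem 3 holds.

## 6 Appendix

### 6.1 Proof of Theorem 1

Write $\epsilon=a/q$ with positive integers $a,q$, and let $k$ be large.

**Upper bound.** Two databases that differ in one row both contain the database obtained by deleting that row. Deletion cannot raise the support, so it suffices to bound the loss from deleting one transaction $t_0$ of an optimal set $T$.

Let $s=|T|$. Let $J$ be the set of items with more than $(\epsilon-1/k)s$ zeros on $T$, and let $d=|J|$. The sub-matrix $T\times I$ has at most $\epsilon_rks$ zeros, so

$$d\le\min\Big\{k,\frac{\epsilon_rk}{\epsilon-1/k}\Big\}=\rho k+O(1).$$

For $y\in\{0,1\}^J$, let $x_y$ count the $t\in T$ for which $z_t$ restricts to $y$. The vector $x$ lies in the cone

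$$\Big\{x\ge0:\ \sum_y x_y(qy_j-a)\le0\ \text{ for all }j\in J\Big\}.$$

By Cramer's rule and Hadamard's inequality, each extreme ray has an integer generator with at most $d+1$ nonzero entries, each at most $q^dd^{d/2}$ (with $0^0=1$). By Carathéodory's theorem, $x=\sum_i\alpha_ig_i$ with $\alpha_i\ge0$ and at most $2^d$ such generators $g_i$.

Split $x$ into $\lfloor\alpha_i\rfloor$ copies of each $g_i$ and a remainder, which is also an integer vector in the cone. This partitions $T$ into pieces of size at most

$$G=2^d(d+1)q^dd^{d/2},$$

each satisfying the column conditions on $J$.

Remove the piece containing $t_0$. The conditions on $J$ still hold. If $s\ge kG$, so do the others, because $(\epsilon-1/k)s\le\epsilon(s-G)$. If $s<kG$, the loss is at most $s$. In both cases it is at most $kG\le k^{(\rho/2+o(1))k}$.

**Lower bound.** Put $B=q\lceil\ln k\rceil$, $h=\epsilon B$, $u=\lfloor\rho k/B\rfloor$ and $d=u-1$. Then $h$ is an integer and $2\le h\le B-3$.

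We use $B$ blocks of $u$ *active* items and fill the remaining columns with ones. Rows are described by their vectors $z_t$. Every row will have exactly $hu=\epsilon Bu\le\epsilon_rk$ zeros, so every row is admissible. A set $T$ then satisfies the column conditions if and only if all active columns have equally many zeros on $T$, necessarily $\epsilon|T|$. Call such a set *balanced*.

*Patterns.* Alon and Vu [2] proved that some invertible $d\times d$ binary matrix has an entry of absolute value $R=d^{(1/2+o(1))d}$ in its inverse. Let $v_1,\dots,v_d$ be its rows. After reordering them, there is a unit vector $v_0$ such that

$$\sum_{i=0}^dc_iv_i=0,\qquad c_0=1,\qquad|c_d|=R .$$

The $c_i$ are rational, and this dependency is unique up to scaling.

Define $\pi_i\in\{0,1\}^u$ to be $(v_i,0)$ if $c_i\ge0$ and $(\mathbf 1-v_i,1)$ otherwise. Subtracting the last coordinate from the others gives $v_i$ or $-v_i$, respectively. Hence

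$$\sum_ix_i\pi_i\text{ is a constant vector}\iff x_i=x_0|c_i|\text{ for all }i.\tag{6.1}$$

*Rows.* Introduce row types $(l,i)$ for $1\le l\le B-1$ and $0\le i\le d$, and identify $(l,d)$ with $(l+1,0)$ for $l\le B-2$. A row of type $(l,i)$ equals $\pi_i$ on block $l$, so an identified type prescribes two blocks. It is constant on each other block among the first $B-1$. It is arbitrary on block $B$, subject to having total weight $hu$.

Every type can be realized. The prescribed blocks have weight at most $2u\le hu$, and the remaining weight can be supplied by at most $h\le B-3$ full blocks and part of block $B$. We also allow *filler* rows, which consist of $h$ full blocks. Each row is regarded as labeled with its type or as a filler.

*A balanced multiset.* Take $MR^{l-1}|c_i|$ rows of type $(l,i)$, where $M>0$ makes all these numbers multiples of $u$. This agrees with the identifications. Within each type, use the $u$ cyclic shifts of block $B$ equally often. By (6.1), the column sums are now constant on each block. Let $y\in\mathbb Q^B$ list these constants.

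The indicator vectors of $h$-subsets span $\mathbb Q^B$, and their sum is a constant vector. Write $-y$ as a rational combination of them, and add a large common integer to all coefficients. The result is a positive combination whose sum with $y$ is constant. Clearing denominators, we obtain a balanced multiset that contains a non-filler row.

*Minimality.* Let $D$ be a smallest balanced multiset containing a non-filler row, and let $n$ be its size. The complement in $D$ of a balanced subset is balanced, and one of the two contains a non-filler row. So $D$ has no proper nonempty balanced subset.

Let $x_{l,i}$ count its rows of type $(l,i)$. By (6.1), $x_{l,i}=x_{1,0}R^{l-1}|c_i|$. Thus $x_{1,0}\ge1$, and

$$n\ge x_{B-1,d}\ge R^{B-1}=k^{(\rho/2+o(1))k}.$$

The support in $D$ is $n$. Now turn any 1 in an active column into a 0. A set $T$ containing the changed row has more than $\epsilon Bu|T|$ active zeros, so it violates a column condition. A nonempty set avoiding that row is not balanced. The support is therefore 0, and the upper bound shows that $n=k^{(\rho/2+o(1))k}$. ∎

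### 6.2 Proof of Proposition 1

For a probability vector $\lambda$ on $I$ and a number $\ell\ge1$, put

$$V(z)=\epsilon-\lambda\cdot z,\qquad\tau=\frac1{\sqrt{k\ell}},\qquad\delta=\frac{\epsilon p\tau}8,\qquad\phi(z)=1_{\mathcal A}(z)\min\{V(z)^+,\tau\}.$$

**Lemma 1.** *If $z$ has independent coordinates with $q_j=P(z_j=1)\in[p,1-p]$, then*

$$E\phi(z)\ge e^{-3}\left(\delta\,P\big(z\in\mathcal A,\ V(z)\ge-\delta\big)-\tau e^{-2\ell}\right).$$

*Proof.* Let $\xi_j$ be Bernoulli variables with means $\eta_j=p\max\{\lambda_j,\tau\}$, independent of each other and of $z$. Set $z'_j=z_j(1-\xi_j)$. Then $z\in\mathcal A$ implies $z'\in\mathcal A$, and

$$V(z')\ge V(z)+W,\qquad W=\sum_jz_j\xi_j\min\{\lambda_j,\tau\}.$$

Given $z$, the mean of $W$ is $\omega=p\tau\,\lambda\cdot z\le\tau/2$. Its second moment is at most $\omega^2+\tau\omega\le3\tau\omega/2$. Since $\min\{W,\tau\}\ge W-W^2/(4\tau)$, the conditional mean of $\min\{W,\tau\}$ is at least $\omega/2$.

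Fix $z\in\mathcal A$ with $V(z)\ge-\delta$. If $V(z)\ge\epsilon/2$, then $\phi(z')\ge\min\{\epsilon/2,\tau\}\ge\delta$. Otherwise $\lambda\cdot z>\epsilon/2$, so $\omega\ge4\delta$, and $\phi(z')\ge\min\{W,\tau\}-\delta$ has conditional mean at least $\delta$. Hence

$$E\phi(z')\ge\delta\,P\big(z\in\mathcal A,\ V(z)\ge-\delta\big).\tag{6.2}$$

The likelihood ratio of the law of $z'$ to that of $z$ is

$$\Lambda(y)=\prod_j\big(1+\theta_j(q_j-y_j)\big),\qquad\theta_j=\frac{\eta_j}{1-q_j}\le\max\{\lambda_j,\tau\}.$$

Thus $\ln\Lambda(z')\le\sum_j\theta_j(q_j-z'_j)$. The terms with $\lambda_j>\tau$ contribute at most 1 in total. The other terms are independent, each ranges over an interval of length at most $\tau$, and their sum has mean at most $pk\tau^2\le1$. Hoeffding's inequality gives

$$P(\Lambda(z')>e^3)\le e^{-2/(k\tau^2)}=e^{-2\ell}.$$

As $0\le\phi\le\tau$, we have $E\phi(z')\le e^3E\phi(z)+\tau e^{-2\ell}$. Combining this with (6.2) proves the lemma. ∎

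**Lemma 2.** *With probability at least $1-(nm)^{-4}$, the following holds for every itemset $I$ and every halfspace $H\subseteq\mathbb R^I$. If $N$ counts the rows of $\mathbf Y$ with $z_t\in\mathcal A\cap H$, and $Q=28kL$, then*

$$N\ge\tfrac12EN-Q\qquad\text{and}\qquad EN\ge\tfrac12N-Q.$$

*Proof.* We give the usual symmetrization because the rows are not identically distributed. Fix $I$, and let $N'$ be the count in an independent copy of $\mathbf Y$. Since $\mathrm{Var}\,N'\le EN$, Chebyshev's inequality gives $|\sqrt{N'}-\sqrt{EN}|\le\sqrt2$ with probability at least $1/2$ for each $H$. Therefore

$$P\big(\exists H:|\sqrt N-\sqrt{EN}|>x+\sqrt2\big)\le2P\big(\exists H:|\sqrt N-\sqrt{N'}|>x\big).$$

Condition on both matrices, and swap each row with its copy independently with probability $1/2$. This preserves their joint law. Now $N-N'$ is a sum of at most $N+N'$ independent signs, and $|\sqrt N-\sqrt{N'}|>x$ implies $|N-N'|>x\sqrt{N+N'}$. This has probability at most $2e^{-x^2/2}$.

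Halfspaces in $\mathbb R^k$ have VC dimension $k+1$, so they cut out at most $(2n+1)^{k+1}$ subsets of the $2n$ rows. There are at most $m^k$ itemsets of length $k$, and $(2n+1)^{k+1}m^k\le e^{2kL}$. With $x^2=12kL$, the total failure probability is at most $4\sum_{k\ge1}e^{-4kL}\le(nm)^{-4}$.

Outside this event, $(\sqrt N-\sqrt{EN})^2\le2x^2+4\le Q$, which implies both inequalities. ∎

Assume from now on that the event of Lemma 2 holds. Set $\ell=\ln(9n/(\epsilon ps_1))\ge1$, so that $A=500/\delta$.

**Lemma 3.** *If a weighting $w$ has size $s\ge s_1$ and all excesses at most $s/A$, then some weighting $w'$ has all excesses at most $-s/A$.*

*Proof.* By the minimax theorem,

$$\max_{w'}\min_j\big(-\mathrm{ex}_j(w')\big)=\min_\lambda\sum_{t:\,z_t\in\mathcal A}V(z_t)^+ .$$

Suppose the sum on the right is less than $s/A$ for some $\lambda$. Since $\sum_tw_tV(z_t)\ge-s/A$, the negative parts satisfy $\sum_tw_tV(z_t)^-\le2s/A\le\delta s/2$. So at least $s/2$ admissible rows have $V(z_t)\ge-\delta$. By Lemma 2, the expected number of such rows is at least $s/4-Q\ge s/5$.

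The choice of $\ell$ gives $n\tau e^{-2\ell}\le\epsilon p\tau s_1/81\le\delta s/10$. Summing Lemma 1 over the rows, we get

$$\sum_tE\phi(z_t)\ge\frac{\delta s}{10e^3}\ge\frac{\delta s}{201}.$$

Now write $\phi(z)=\int_0^\tau1\{z\in\mathcal A,\,V(z)\ge v\}\,dv$ and apply Lemma 2 for each $v$. Since $s\ge s_0$, we have $\tau Q\le224\cdot10^{-6}\,\delta s$, and so

$$\sum_t\phi(z_t)\ge\frac{\delta s}{402}-\tau Q\ge\frac{\delta s}{500}=\frac sA .$$

This contradicts the choice of $\lambda$, because $\phi\le1_{\mathcal A}V^+$. ∎

*Proof of (i).* The function $F$ is nondecreasing. Let $x_1=\max\{x,0\}$, $x_0=\min\{x,0\}$ and $s=F(x_1)$. The claim is immediate if $s\le s_1$ or $s\le A|x|$.

Otherwise, an optimal weighting $w$ for $F(x_1)$ has excesses at most $x_1\le s/A$, and Lemma 3 supplies $w'$. Put $\theta=A|x|/s<1$. The weighting $(1-\theta)w+\theta w'$ has size at least $s-A|x|$, and its excesses are at most $x_1-|x|=x_0$. Thus $F(x_0)\ge s-A|x|$.

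*Proof of (ii).* Linear programming duality gives $y\ge0$ such that $|w|\le\sigma^*+\sum_jy_j\,\mathrm{ex}_j(w)$ for every weighting $w$. In particular, $\sigma^*(e_j)\le\sigma^*+y_j$. Applying the same inequality to the weighting $w'$ of Lemma 3, with $s=\sigma^*$, gives $0\le s-(s/A)\sum_jy_j$. Hence $\sum_jy_j\le A$. ∎

### 6.3 Proof of Theorem 2

If $s_0>n$ the bound is trivial. Otherwise use Proposition 1 with $s_1=s_0$, so that $A\le4000\sqrt{kL}/(\epsilon p)$, and put $f=\max\{\sigma^*,s_0\}$.

Let $D'$ differ from $\mathbf Y$ in at most $r$ rows. By (3.1), Lemma 4.1 and Proposition 1(i),

$$f-s_0-A(r+\beta)-r\le F(-r-\beta)-r\le\sigma_{D'}(I)\le F(r)+r\le f+Ar+r .$$

This includes the case $D'=\mathbf Y$. Hence $S_r\le s_0+A\beta+2(A+1)r$, which has the stated order. ∎

### 6.4 Proof of Theorem 3

Discard the other columns, so that $m=k$. Implicit constants depend only on $p$, $\epsilon$ and $\mu$. Since $S_r^\mu\le n$, we may assume that $n$ exceeds any given constant.

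Take $s_1=\mu n/2$ in Proposition 1, so that $A=O(\sqrt k)$. As $k=O(n^{1/3})$, we may assume $s_0\le s_1$, $A\le\mu n/2$ and $\beta\le\epsilon\mu n/2$. Let $\mathcal G$ be the event of that proposition, and define

$$f=\max\{\sigma^*,\mu n\},\qquad g_b=\max\{\sigma(b),\mu n\}.$$

By (3.1),

$$S_r^\mu\le g_{r\mathbf 1}-g_{-r\mathbf 1}+2r.\tag{6.3}$$

On $\mathcal G$, Lemma 4.1 and Proposition 1(i) give $|g_b-f|\le A(r+\beta)$ whenever $\|b\|_\infty\le r$. The complement of $\mathcal G$ has probability at most $(nk)^{-4}$, so this proves the theorem for $r\ge\beta$. Assume now that $r<\beta$. Then

$$\big(E(g_b-f)^2\big)^{1/2}\le2A\beta+1\qquad\text{for }\|b\|_\infty\le r.\tag{6.4}$$

Let $\mathbf Y^{tj}$ be $\mathbf Y$ with entry $(t,j)$ set to 1. For a function $h$ of the matrix, define

$$\nabla_jh=\sum_{t:\ z_t\in\mathcal A,\ z_{tj}=1}\big(h(\mathbf Y^{tj})-h(\mathbf Y)\big).$$

This operator is linear in $h$. We need three facts about it.

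*Step 1. If $\|b\|_\infty\le r$, then $\nabla_jg_b\ge\frac12\epsilon\mu n\,(g_{b+e_j}-g_b)$.*

Every term of $\nabla_jg_b$ is nonnegative. Suppose $g_{b+e_j}>g_b$, and let $T$ be optimal for $b+e_j$. Then $|T|=g_{b+e_j}>\mu n$, and the excess of $T$ in item $j$ is greater than $b_j$. So $T$ has more than $\epsilon\mu n-r\ge\epsilon\mu n/2$ zeros in column $j$. Correcting any one of them makes $T$ feasible for $b$.

*Step 2. For every $h$, $|E\nabla_jh|\le(Eh^2)^{1/2}\sqrt{n/p}$.*

Let $q_t=P(z_{tj}=1)$. Let $\chi_t$ indicate that $z_t$, with its $j$th coordinate set to 1, lies in $\mathcal A$. Put

$$\psi_t=\chi_t\,\frac{q_t-z_{tj}}{1-q_t}.$$

Condition on all entries except $(t,j)$, and let $h_0,h_1$ be the values of $h$ at $z_{tj}=0,1$. Both $h\psi_t$ and the contribution of $t$ to $\nabla_jh$ have conditional mean $\chi_tq_t(h_0-h_1)$. Hence $E\nabla_jh=E[h\sum_t\psi_t]$.

The $\psi_t$ are independent, with mean zero and variance at most $1/p$. The Cauchy–Schwarz inequality gives the claim.

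*Step 3. $E\sum_j\nabla_jf\le nA+1$.*

Correcting a zero in an admissible row leaves the set of admissible rows unchanged. So the fractional support in $\mathbf Y^{tj}$ is at most $\sigma^*(e_j)$, computed in $\mathbf Y$.

Suppose $\mathcal G$ holds. If $\sigma^*\ge s_1$, Proposition 1(ii) gives $\sum_j\nabla_jf\le nA$. If $\sigma^*<s_1$, then $\sigma^*(e_j)\le F(1)\le s_1+A\le\mu n$, so every $\nabla_jf$ vanishes. The complement of $\mathcal G$ contributes at most $kn^2(nk)^{-4}\le1$ to the expectation.

To finish, move from $-r\mathbf 1$ to $r\mathbf 1$ in unit steps, raising each coordinate $2r$ times. At each step apply Step 1 and write $\nabla_jg_b=\nabla_jf+\nabla_j(g_b-f)$. Steps 2 and 3 and (6.4) give

$$\tfrac12\epsilon\mu n\;E\big[g_{r\mathbf 1}-g_{-r\mathbf 1}\big]\le2r(nA+1)+2rk(2A\beta+1)\sqrt{n/p}.$$

The hypothesis on $n$ gives $k\beta=O(\sqrt n)$, so the right side is $O(rAn)$. The theorem follows from (6.3). ∎

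### 6.5 Proof of Theorem 4

Consider a random matrix with independent entries, each zero with a probability in $[p,1-p]$. It has the law of $\mathbf X\oplus\mathbf Z$ for some random $\mathbf X$ independent of $\mathbf Z$. By averaging over $\mathbf X$, it suffices to construct matrices of this kind.

Let $\alpha=(\epsilon_r-p)/2$. Call $k'=\lfloor\alpha k\rfloor$ of the $k$ items *active*. Entries of the other columns will always be zero with probability $p$. A row is admissible unless those columns contribute more than $(p+\alpha)k$ zeros, which has probability at most $e^{-2\alpha^2k}$.

**(a)** Let $\gamma=1/(\mu\sqrt{k'})$. In the matrix $Y_i$, active entries are zero with probability $p$ in the first $i$ rows and with probability $\epsilon+\gamma$ in the others. Couple these matrices so that consecutive ones differ in at most one row.

In $Y_0$, let $U_t$ be the fraction of zeros among the active entries of row $t$. It has mean $\epsilon+\gamma$ and variance at most $1/(4k')$. A supporting set $T$ satisfies $\sum_{t\in T}(\epsilon+\gamma-U_t)\ge\gamma|T|$. Hence

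$$\sigma\le\gamma^{-1}\sum_{t=1}^n|U_t-\epsilon-\gamma| .$$

The right side has mean at most $\mu n/2$ and variance at most $n$. So $E\max\{\sigma,\mu n\}\le\mu n+\sqrt n$ in $Y_0$.

Let $M=\lceil2\gamma n/(\epsilon-p)\rceil=O(n/\sqrt k)$. Every column of $Y_M$ has at most $(\epsilon-\gamma)n$ zeros in expectation. By Hoeffding's and Markov's inequalities, with probability $1-o(1)$ every column has at most $(\epsilon-\gamma/2)n$ zeros and at most $\gamma n/2$ rows are inadmissible. The admissible rows then form a supporting set. Thus $E\sigma\ge(1-o(1))n$ in $Y_M$.

We can pass from $Y_0$ to $Y_M$ in $\lceil M/r\rceil=O(n/(r\sqrt k))$ steps, each changing at most $r$ rows. The expectation of $\max\{\sigma,\mu n\}$ rises by $(1-\mu-o(1))n$ in total. Some step therefore raises it by at least $cr\sqrt k$.

**(b)** Start with an $n\times k$ matrix whose active entries are zero with probability $1-p$. Resample them one at a time, in a fixed order, making each zero with probability $\epsilon-k^{-1/2}$. This takes at most $nk$ steps, each changing at most one bit.

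With probability $1-o(1)$, every row of the first matrix has more than $\epsilon k'$ active zeros, so its support is 0. With probability at least $1-ke^{-2n/k}-ne^{-2\alpha^2k}=1-o(1)$, the last matrix has support $n$.

Next we exclude small positive supports. There is $c_0>0$ such that, for all large $k$ and $1\le s\le k$,

$$P\big(\mathrm{Bin}(s,\epsilon-k^{-1/2})>\epsilon s\big)\ge c_0 .$$

Indeed, the threshold exceeds the mean by at most $\sqrt s$, so the Berry–Esseen theorem covers all $s$ above a constant $s_*$. For $s\le s_*$ the probability is at least $(\epsilon/2)^{s_*}$.

The columns are independent. So in any matrix of the sequence, a given nonempty set of at most $k$ rows is supporting with probability at most $e^{-c_0k'}$. Let $c=c_0\alpha/4$ and $s=ck/\ln\ln k$. There are at most $(en/s)^s\le e^{3ck}$ sets of at most $s$ rows. By a union bound, with probability $1-o(1)$ no matrix of the sequence has support in $[1,s]$.

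With probability $1-o(1)$, therefore, some step takes the support from 0 to more than $s$. Some fixed step does so with probability at least $1/(2nk)$. Place $k^3$ independent copies of the matrix preceding that step side by side. The result has $k^4$ columns, and the probability that no copy admits such a bit flip is at most $e^{-k^2/(2n)}=o(1)$. ∎
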